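\documentclass[twocolumn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{stassumption}{Standing Assumption (SA)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq0}}
\newcommand{\Zp}{\mathbb{Z}_{\geq0}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\oal}{\overline{\alpha}}
\newcommand{\oa}{\overline{a}}
\newcommand{\ua}{\underline{a}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\ug}{\underline{\gamma}}

\title{A short proof of a stability theorem for optimal control\\ with time-dependent costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

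\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Benahmed et al.\ for nonlinear discrete-time systems driven by minimizers of a time-dependent infinite-horizon cost. The assumptions are theirs: existence of optimal inputs, detectability, stabilizability, and a decay bound on the iterates of scalar comparison maps, which are taken to be monotone. The proof consists of one dissipation inequality and one inclusion between intervals. Monotonicity enters only in its last step. It can be traded for continuity and connectedness assumptions, and an example shows that it cannot simply be dropped.
\end{abstract}

\section{Introduction}
An optimal feedback law need not be stabilizing, so it matters which properties of the plant and of the cost make it so. For nonlinear discrete-time systems, a standard answer combines the detectability of the stage cost with an upper bound on the value function. It was developed for model predictive control in \cite{Grimm} and for discounted infinite-horizon costs in \cite{Postoyan}. Recent work on discounted problems addresses value iteration \cite{Granzotto} and plant-model mismatch \cite{Moldenhauer}. For time-varying plants and general time-dependent costs, the corresponding result is Theorem~1 of Benahmed, Postoyan, Granzotto, Bu\c{s}oniu, Daafouz and Ne\v{s}i\'c \cite{Benahmed}. The only proof of it that we know is the original one. That proof appends a clock to the state, establishes separately a lower bound, an upper bound and a decrease property for a Lyapunov-like function, makes the resulting scalar comparison maps increasing by means of \cite[Lemma~B.1]{Jiang}, and then iterates an inequality.

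In this note, we prove the theorem in a few lines, under the same assumptions and with the same bound. The Lyapunov-like function and its decrease are those of \cite{Benahmed}, and go back to \cite{Grimm,Postoyan}. The simplification has two sources. First, the lower bound needs no proof of its own, as it is contained in the decrease inequality. Second, we iterate inclusions between intervals in place of inequalities. Every map preserves inclusions, so the comparison maps can be used as they are, and the only outside fact needed is the intermediate value theorem. Chains of intervals, each covered by the image of the previous one, are a classical tool in one-dimensional dynamics \cite{LiYorke}. The same step yields the explicit stability criteria of \cite[Section~6]{Benahmed}, without the results of \cite{Jiang,Nesic} invoked there. It also clarifies the convention, adopted in \cite[footnote~1]{Benahmed}, that the comparison maps are increasing. We show that the theorem is false if this convention is simply deleted. We also show that the convention is unnecessary when the Lyapunov-like function is continuous and the state measure has a zero and connected sublevel sets.

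Sections~\ref{s:prelim}--\ref{s:cond} fix the notation, the problem and the assumptions. The proof is in Section~\ref{s:main}. The explicit criteria are derived in Section~\ref{s:criteria}, the counterexample is in Section~\ref{s:example}, and Section~\ref{s:conclusion} concludes.

\section{Preliminaries}\label{s:prelim}
We write $\Rp$ and $\Zp$ for the non-negative reals and integers, and $\id$ for the identity on $\Rp$. A function from $\Rp$ to $\Rp$ is of class $\mathcal{K}$ if it is continuous, strictly increasing and zero at zero. It is of class $\Kinf$ if it is also unbounded. A function $\beta:\Rp\times\Zp\to\Rp$ is of class $\KL$ if $\beta(\cdot,k)\in\mathcal{K}$ for each $k$ and $\beta(s,\cdot)$ decreases to zero for each $s$. Dependence on time $t\in\Zp$ is indicated by a subscript.

\section{Objective}\label{s:objective}
\subsection{Plant and cost}
The plant is
\begin{equation}\label{e:plant}
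x(t+1)=f_t(x(t),u(t)),\quad u(t)\in\U_t(x(t)),
\end{equation}
where $x(t)\in\R^{n_x}$ and the sets $\U_t(x)\subseteq\R^{n_u}$ of admissible inputs are non-empty. Given stage costs $\ell_t:\R^{n_x}\times\R^{n_u}\to\Rp$, an admissible input sequence $\mathbf{u}$ applied from $x(\tau)=x$ incurs the cost
\[
J_\tau(x,\mathbf{u}):=\sum_{t=\tau}^{\infty}\ell_t(x(t),u(t)).
\]
As in \cite{Benahmed}, no regularity is required of $f_t$ or $\ell_t$, and the following is assumed throughout.

\begin{stassumption}
For all $x$ and $\tau$, the cost $J_\tau(x,\cdot)$ attains its minimum, denoted $V_\tau(x)$, over the admissible input sequences.
\end{stassumption}

\subsection{Problem formulation}
Let $\U^*_t(x)$ be the set of minimizers over $\U_t(x)$ of $u\mapsto\ell_t(x,u)+V_{t+1}(f_t(x,u))$. This expression is at least $V_t(x)$ for every admissible $u$, since $u$ can be followed by an optimal sequence. It is at most $V_t(x)$ when $u$ is the first element of an optimal sequence. Hence $\U^*_t(x)$ is non-empty, and we have Bellman's equation
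\begin{equation}\label{e:bellman}
\ell_t(x,u)+V_{t+1}(f_t(x,u))=V_t(x)
\end{equation}
for all $u\in\U_t^*(x)$. The optimal closed loop is
\begin{equation}\label{e:loop}
x(t+1)\in f_t\big(x(t),\U^*_t(x(t))\big).
\end{equation}
Stability is expressed through a continuous state measure $\sigma:\R^{n_x}\to\Rp$, such as the distance to a closed set.

\begin{problem}\label{p:main}
Find conditions ensuring that every solution to \eqref{e:loop}, from any initial time $\tau\in\Zp$, obeys
\begin{equation}\label{e:goal}
\sigma(x(\tau+k))\leq\beta\big(\sigma(x(\tau)),k,\tau\big)\quad\forall k\in\Zp,
\end{equation}
where $\beta(\cdot,\cdot,\tau)\in\KL$ for each $\tau$.
\end{problem}

Property \eqref{e:goal} is called uniform when $\beta$ does not depend on $\tau$.

\section{Detectability and stabilizability}\label{s:cond}
The next two conditions are those of \cite[Section~4]{Benahmed}. The first expresses that $\sigma$ is detectable from the stage cost.

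\begin{condition}\label{c:det}
For each $t$, there are a continuous $W_t:\R^{n_x}\to\Rp$, a function $w_t\in\Kinf$, and a continuous non-decreasing $\overline{w}_t:\Rp\to\Rp$ with $\overline{w}_t(0)=0$, such that $W_t\leq\overline{w}_t\circ\sigma$ and
\begin{equation}\label{e:det}
W_{t+1}(f_t(x,u))+w_t(\sigma(x))\leq W_t(x)+\ell_t(x,u)
\end{equation}
for all $x\in\R^{n_x}$ and $u\in\U_t(x)$.
\end{condition}

The second is a stabilizability requirement.

\begin{condition}\label{c:stab}
For each $t$, there is $\overline{v}_t\in\Kinf$ such that $V_t\leq\overline{v}_t\circ\sigma$.
\end{condition}

Under these conditions, we set $Y_t:=V_t+W_t$ and $\oal_t:=\overline{v}_t+\overline{w}_t\in\Kinf$, so that
\begin{equation}\label{e:upper}
0\leq Y_t\leq\oal_t\circ\sigma.
\end{equation}

\section{Stability properties}\label{s:main}
By \emph{comparison maps} we mean any continuous functions $\theta_t:\Rp\to\Rp$, $t\in\Zp$, such that
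\begin{equation}\label{e:theta}
\theta_t(0)=0,\qquad\theta_t\geq\id-w_t\circ\oal_t^{-1}.
\end{equation}
The smallest ones are $\max\{0,\id-w_t\circ\oal_t^{-1}\}$. We fix a choice of comparison maps and write
\[
\Theta_{0,\tau}:=\id,\qquad\Theta_{k,\tau}:=\theta_{\tau+k-1}\circ\cdots\circ\theta_\tau.
\]

\subsection{An inclusion between intervals}
The whole argument is contained in the next proposition, in which the maps $\theta_t$ need not be monotone.

\begin{proposition}\label{p:key}
Let Conditions~\ref{c:det} and~\ref{c:stab} hold. For every solution to \eqref{e:loop} with $x(\tau)=x$ and every $k\in\Zp$, there is $r\in[0,Y_\tau(x)]$ such that
\begin{equation}\label{e:key}
\sigma(x(\tau+k))=w_{\tau+k}^{-1}\big(\Theta_{k,\tau}(r)\big).
\end{equation}
\end{proposition}

\begin{proof}
For $t\geq\tau$, put $y_t:=Y_t(x(t))\geq0$ and $\sigma_t:=\sigma(x(t))$. Adding \eqref{e:bellman} to \eqref{e:det} cancels the stage cost. With \eqref{e:upper}, this gives
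\begin{equation}\label{e:diss}
y_{t+1}+w_t(\sigma_t)\leq y_t\leq\oal_t(\sigma_t).
\end{equation}
Thus $y_{t+1}\leq y_t-w_t(\oal_t^{-1}(y_t))\leq\theta_t(y_t)$. As $\theta_t(0)=0$, the intermediate value theorem yields $[0,y_{t+1}]\subseteq\theta_t([0,y_t])$. By \eqref{e:diss} and these inclusions,
\[
w_{\tau+k}(\sigma_{\tau+k})\in[0,y_{\tau+k}]\subseteq\Theta_{k,\tau}([0,y_\tau]).\qedhere
\]
\end{proof}

\subsection{Global asymptotic stability}
We can now solve Problem~\ref{p:main}.

\begin{theorem}[{\cite[Theorem~1]{Benahmed}}]\label{t:main}
Let the comparison maps be non-decreasing, and assume that:
\begin{itemize}
\item[(i)] Conditions~\ref{c:det} and~\ref{c:stab} hold;
\item[(ii)] there is $\beta$, with $\beta(\cdot,\cdot,\tau)\in\KL$ for each $\tau$, such that for all $x\in\R^{n_x}$ and $k,\tau\in\Zp$,
\begin{equation}\label{e:ii}
w_{\tau+k}^{-1}\big(\Theta_{k,\tau}(Y_\tau(x))\big)\leq\beta(\sigma(x),k,\tau).
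\end{equation}
\end{itemize}
Then every solution to \eqref{e:loop} satisfies \eqref{e:goal} with this $\beta$. In particular, the stability property is uniform if $\beta$ does not depend on $\tau$.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{e:key} is non-decreasing in $r$, and $r\leq Y_\tau(x)$, so \eqref{e:ii} gives \eqref{e:goal}.
\end{proof}

\begin{remark}\label{r:dictionary}
In the notation of \cite{Benahmed}, where $q=(x,\tau)$, we have $x(\tau+k)=\phi_1^*(k,q)$, $Y_\tau(x)=Y(q)$, $w_t=\underline{\alpha}_t$ and $\Theta_{k,\tau}=\vartheta^{(k)}(\cdot,k+\tau)$. There, $\theta_t=\id-w_t\circ\oal_t^{-1}$ is taken to be of class $\Kinf$, after replacement by a larger $\Kinf$ function if necessary \cite[footnote~1]{Benahmed}. In either case $\theta_t$ is non-decreasing and satisfies \eqref{e:theta}, so Theorem~\ref{t:main} covers the result of \cite{Benahmed} in full. If a replacement is made, \eqref{e:ii} must be checked for the new maps; see Section~\ref{s:example}.
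\end{remark}

Since \eqref{e:key} is an equality, monotonicity can also be avoided by recognizing $r$ as a value of $Y_\tau$. The next result applies, for instance, when $\sigma(x)=|x|$ and the value functions are continuous.

\begin{corollary}\label{c:cont}
Let items (i) and (ii) of Theorem~\ref{t:main} hold for comparison maps that are not necessarily monotone. Assume that each $Y_\tau$ is continuous, and that the set $\{z:\sigma(z)\leq c\}$ is non-empty and connected for each $c\geq0$. Then \eqref{e:goal} holds with the same $\beta$.
\end{corollary}

\begin{proof}
Take $r$ as in \eqref{e:key}. The connected set $\{z:\sigma(z)\leq\sigma(x)\}$ contains $x$ and a zero of $\sigma$, at which $Y_\tau$ vanishes by \eqref{e:upper}. It therefore contains some $z$ with $Y_\tau(z)=r$. Applying \eqref{e:ii} at $z$ bounds \eqref{e:key} by $\beta(\sigma(z),k,\tau)\leq\beta(\sigma(x),k,\tau)$.
\end{proof}

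\section{Checking item (ii) of Theorem~\ref{t:main}}\label{s:criteria}
We now recover the criteria of \cite[Section~6]{Benahmed}, which do not involve the value function. In this section, Conditions~\ref{c:det} and~\ref{c:stab} hold and $\theta_t=\max\{0,\id-w_t\circ\oal_t^{-1}\}$, monotone or not. It suffices to find $\beta$ such that, for all $s\geq0$ and $k,\tau\in\Zp$,
\begin{equation}\label{e:suff}
w_{\tau+k}^{-1}\big(\Theta_{k,\tau}(r)\big)\leq\beta(s,k,\tau)\quad\forall r\in[0,\oal_\tau(s)].
\end{equation}
Indeed, in view of \eqref{e:upper}, this implies \eqref{e:ii}, and it also implies \eqref{e:goal} directly by Proposition~\ref{p:key}.

\subsection{Time-independent bounds}
The next statement is \cite[Proposition~2]{Benahmed} with an explicit $\beta$. We prove it by summation, in the spirit of \cite{Teel}.

\begin{proposition}\label{p:unif}
Assume that $w_t\geq\ua$ and $\oal_t\leq\oa$ for all $t$, where $\ua,\oa\in\Kinf$, and let $\rho:=\ua\circ\oa^{-1}$. Then \eqref{e:ii} and \eqref{e:goal} hold with the $\KL$ function
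\[
\beta(s,k)=\ua^{-1}\circ(\id+k\rho)^{-1}\circ\oa(s),
\]
which does not depend on $\tau$.
\end{proposition}

\begin{proof}
Let $r\leq\oal_\tau(s)\leq\oa(s)$. The sequence $r_j:=\Theta_{j,\tau}(r)$ is non-increasing, and $w_t\circ\oal_t^{-1}\geq\rho$. If $r_k>0$, then $r_j-r_{j+1}\geq\rho(r_j)\geq\rho(r_k)$ for all $j<k$, and summing gives $r_k+k\rho(r_k)\leq r$. This inequality also holds if $r_k=0$. As $w_{\tau+k}^{-1}\leq\ua^{-1}$, we obtain \eqref{e:suff}. Finally, $\beta\in\KL$ because $(\id+k\rho)^{-1}(r)$ is of class $\Kinf$ in $r$, decreases with $k$, and is at most $\rho^{-1}(r/k)$ for $k\geq1$.
\end{proof}

\subsection{Bounds with a time-dependent weight}
The next statement contains \cite[Proposition~3]{Benahmed}. It is intended for stage costs with a time-dependent factor $m_t$, such as a discount.

\begin{proposition}\label{p:weight}
Let $\ua,\oa\in\Kinf$, $L\in(0,1)$, $c_1,c_2>0$ and $\ug,\og>1-L$. Assume that $\ua\geq L\oa$ and that there are numbers $m_t$ such that, for all $t$,
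\[
w_t\geq m_t\ua,\quad\oal_t\leq m_t\oa,\quad c_1\ug^{t}\leq m_t\leq c_2\og^{t}.
\]
Then \eqref{e:ii} and \eqref{e:goal} hold with
\[
\beta(s,k,\tau)=\ua^{-1}\bigg(\frac{c_2\og^{\tau}}{c_1\ug^{\tau}}\Big(\frac{1-L}{\ug}\Big)^{k}\oa(s)\bigg),
\]
which does not depend on $\tau$ if $\ug=\og$.
\end{proposition}

\begin{proof}
We have $w_t\geq L\oal_t$, so $\theta_t\leq(1-L)\id$. For $r\leq\oal_\tau(s)$, it follows that $\Theta_{k,\tau}(r)\leq(1-L)^kc_2\og^{\tau}\oa(s)$. Since $w_{\tau+k}\geq c_1\ug^{\tau+k}\ua$, this gives \eqref{e:suff}. Moreover, $\beta(\cdot,\cdot,\tau)\in\KL$ as $0<1-L<\ug$.
\end{proof}

When $\ua$ and $\oa$ are linear, this $\beta$ is linear in $s$ and geometric in $k$. This gives the exponential stability results \cite[Corollaries~1 and~2]{Benahmed}, the first one with $m_t\equiv1$.

\section{A counterexample}\label{s:example}
We show that items (i) and (ii) of Theorem~\ref{t:main}, written for the unmodified maps $\theta_t=\id-w_t\circ\oal_t^{-1}$, do not imply stability when these maps are not monotone.

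Take $n_x=n_u=1$, $\U_t(x)=\{0\}$, $\sigma(x)=|x|$ and $\gamma=\frac49$. For $s>0$, let $p(s)$ be the largest number $2^n$, $n\in\mathbb{Z}$, not exceeding $s$, and let $p(0)=0$. Define
\begin{align*}
f_t(1,u)&=1, & \ell_t(1,u)&=(1-\gamma)\gamma^t,\\
f_t(x,u)&=0, & \ell_t(x,u)&=\gamma^tp(|x|)\quad(x\neq1).
\end{align*}
SA holds with $V_t(x)=\gamma^tp(|x|)$. The constant sequence $x(t)=1$ solves \eqref{e:loop}, so \eqref{e:goal} fails for every $\beta$ with $\beta(\cdot,\cdot,\tau)\in\KL$.

\emph{Item (i).} Let $\rho\in\Kinf$ be the function with
\[
\rho(2^n)=\tfrac12\,2^n,\qquad\rho\big(\tfrac98\,2^n\big)=\tfrac78\,2^n\qquad(n\in\mathbb{Z})
\]
that is affine between consecutive nodes. Then $s/2\leq\rho(s)\leq p(s)$ for all $s\geq0$, and $\rho(1)=\frac12\leq1-\gamma$. Hence Conditions~\ref{c:det} and~\ref{c:stab} hold with $W_t=0$, $\overline{w}_t=0$, $w_t=\gamma^t\rho$ and $\overline{v}_t=\oal_t=\gamma^t\id$.

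\emph{Item (ii).} We have $\theta_t(\gamma^tr)=\gamma^{t+1}T(r)$, where $T:=\frac94(\id-\rho)\geq0$ satisfies
\[
T(2^n)=\tfrac98\,2^n,\qquad T\big(\tfrac98\,2^n\big)=\tfrac98\,2^{n-1}.
\]
The $k$-th iterate of $T$ thus obeys $T^k(2^n)\leq\frac94\,2^{n-k}$ for all $k\in\Zp$. Since $\rho^{-1}\leq2\id$, the left-hand side of \eqref{e:ii} is
\[
\rho^{-1}\big(T^k(p(|x|))\big)\leq\tfrac92\,2^{-k}|x|.
\]
Item (ii) therefore holds, with a $\beta$ that is even uniform and exponential.

Here $\theta_t$ is not monotone, since $T(1)>T(\frac98)$, and $Y_t$ is not continuous. Thus neither the monotonicity in Theorem~\ref{t:main} nor the continuity in Corollary~\ref{c:cont} can be omitted. By Theorem~\ref{t:main}, item (ii) fails in this example for every non-decreasing majorant of the maps $\theta_t$. The convention recalled in Remark~\ref{r:dictionary} is therefore part of the hypothesis of the theorem. The criteria of Section~\ref{s:criteria} are unaffected, as their proofs do not use it.

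\section{Conclusion}\label{s:conclusion}
The stability theorem of \cite{Benahmed} follows from the single inequality \eqref{e:diss} and the intermediate value theorem. Monotonicity of the comparison maps serves only to compare the point $r$ in \eqref{e:key} with $Y_\tau(x)$. It can be replaced by the topological assumptions of Corollary~\ref{c:cont} or by the bound \eqref{e:suff}, but it cannot be removed outright.

\begin{thebibliography}{9}
\small
\bibitem{Benahmed}
S.~Benahmed, R.~Postoyan, M.~Granzotto, L.~Bu\c{s}oniu, J.~Daafouz, and D.~Ne\v{s}i\'c.
Stability analysis of optimal control problems with time-dependent costs.
arXiv:2210.07142, 2022.

\bibitem{Granzotto}
M.~Granzotto, R.~Postoyan, D.~Ne\v{s}i\'c, L.~Bu\c{s}oniu, and J.~Daafouz.
Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees.
arXiv:2606.23229, 2026.

\bibitem{Grimm}
G.~Grimm, M.~J. Messina, S.~E. Tuna, and A.~R. Teel.
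Model predictive control: for want of a local control Lyapunov function, all is not lost.
\emph{IEEE Trans. Automat. Control}, 50(5):546--558, 2005.

\bibitem{Jiang}
Z.-P. Jiang and Y.~Wang.
Input-to-state stability for discrete-time nonlinear systems.
\emph{Automatica}, 37(6):857--869, 2001.

\bibitem{LiYorke}
T.-Y. Li and J.~A. Yorke.
Period three implies chaos.
\emph{Amer. Math. Monthly}, 82(10):985--992, 1975.

\bibitem{Moldenhauer}
R.~H. Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto.
Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality.
arXiv:2604.08521, 2026.

\bibitem{Nesic}
D.~Ne\v{s}i\'c, A.~R. Teel, and E.~D. Sontag.
Formulas relating $\mathcal{KL}$ stability estimates of discrete-time and sampled-data nonlinear systems.
\emph{Systems Control Lett.}, 38(1):49--60, 1999.

\bibitem{Postoyan}
R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c, and J.~Daafouz.
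Stability analysis of discrete-time infinite-horizon optimal control with discounted cost.
\emph{IEEE Trans. Automat. Control}, 62(6):2736--2749, 2017.

\bibitem{Teel}
A.~R. Teel, D.~Ne\v{s}i\'c, A.~Lor\'ia, and E.~Panteley.
Summability characterizations of uniform exponential and asymptotic stability of sets for difference inclusions.
\emph{J. Difference Equ. Appl.}, 16(2--3):173--194, 2010.
\end{thebibliography}
\end{document}
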